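# Low-Rank Recovery from Arbitrary Random Linear Measurements: Global Guarantees from a Tangent-Space Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for recovering a low-rank matrix from random measurements are usually proved one measurement model at a time. We show that a single second-moment inequality suffices in every model. Let $\mathcal G$ be a random linear operator on $n\times n$ Hermitian matrices with self-adjoint mean $\mathcal M\succeq\mathcal I$, and let $P$ project onto the column space of an unknown matrix $X$. Suppose that $\mathbb E\|P\mathcal G(Z)\|_F^2\le\Lambda\langle Z,\mathcal MZ\rangle$ for all $Z$. We construct a pseudo-gradient method that converges linearly to $X$ from any initialization. It recovers $X$ exactly from $O(\Lambda\log^2n)$ independent copies of $\mathcal G(X)$, even when the condition numbers involved are exponentially large in $n$. The operator may be non-self-adjoint, heavy-tailed and of any rank, and the bound is optimal up to one logarithm.

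Three consequences follow. Gross's bound of $O(\nu nr\log^2n)$ coefficients holds in every basis, orthogonal or not, under tangent-space incoherence alone, although nuclear norm minimization can then need $\Omega(n^2)$ coefficients. Euclidean distance geometry is solvable from $O(\nu r\log^2n)$ random rounds of any round-robin schedule. Any given rank-$r$ matrix can be recovered from $O(r\log^2n)$ random Clifford bases.

## 1 Introduction

Many instruments report a few linear functionals of a large matrix of low rank. A sensor network reports squared distances, which are linear in the Gram matrix of the sensor positions. A quantum experiment reports outcome probabilities, which are linear in the density matrix. These functionals are seldom orthogonal, and they often arrive in strongly dependent groups.

Our starting point is the work of Smith, Cai and Tasissa [1] on the Euclidean distance geometry (EDG) problem. They use a dual basis to turn the observed distances into a random operator that is unbiased but not self-adjoint. This operator is not the gradient of any objective, yet they show that one can descend along it. Their analysis is local, requires a special initialization, and relies on spectral computations particular to the distance basis. They close by asking for guarantees in general non-orthogonal bases and under other sampling models.

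We take these questions in their broadest form. Let $X$ have rank $r$, and let $P$ be the orthogonal projection onto its column space. Suppose that each experiment reveals a random linear operator $\mathcal G$ together with $\mathcal G(X)$, and assume for now that $\mathbb E\mathcal G=\mathcal I$. An oracle that knew the tangent space at $X$ could project its search direction onto that space. The variance of its step at error $Z$ would then be governed by the constant $\Lambda$ in

$$\mathbb E\|P\mathcal G(Z)\|_F^2\le\Lambda\|Z\|_F^2. \tag{1}$$

Such an oracle halves its error with $O(\Lambda)$ samples. We prove that an efficient algorithm, which does not know $P$ and may start anywhere, does so with $O(\Lambda\log n)$ samples.

### 1.1 Contributions

1. **Global convergence in any measurement model.** Under a slightly more general form of (1), our algorithm converges linearly and is stable under noise (Theorem 5.2). We assume no almost-sure bound, small-ball condition or restricted isometry property.
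2. **Exact recovery.** Reusing the samples gives exact recovery from $O(\Lambda\log^2n)$ of them. Condition numbers enter only through an iterated logarithm (Theorem 5.3).
3. **Applications.** We treat arbitrary bases with arbitrary sampling probabilities, EDG with arbitrary dependence inside each sample, and measurements in whole orthonormal bases (Section 6). Each takes a few lines to verify.

### 1.2 Notation

Throughout, $n\ge2$ and $\mathbb S$ is a real-linear subspace of the $n\times n$ Hermitian matrices, with inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$. Real symmetric matrices are a special case. Rectangular matrices are covered by the dilation $A\mapsto\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$.

The ground truth $X\in\mathbb S$ is fixed, has rank $r\ge1$, and has smallest nonzero singular value $\sigma_r$. We write $P^\perp=I-P$, so the tangent projection at $X$ is $\mathcal P_{\mathbb T}Z=Z-P^\perp ZP^\perp$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\dagger$ denotes the pseudoinverse. For a positive definite operator $\mathcal M$ on $\mathbb S$, we set $\|Z\|_{\mathcal M}^2=\langle Z,\mathcal MZ\rangle$.

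### 1.3 Organization

Section 2 gives background and Section 3 discusses earlier work. Section 4 describes the algorithm, Section 5 states its guarantees, and Section 6 applies them. Section 7 concludes. Full proofs of the two main theorems are in the appendices.

## 2 Background

### 2.1 Dual Basis

Families $\{w_\alpha\}_{\alpha=1}^L$ and $\{v_\alpha\}_{\alpha=1}^L$ in $\mathbb S$ are *dual* if $Z=\sum_\alpha\langle Z,w_\alpha\rangle v_\alpha$ for all $Z\in\mathbb S$. Every basis has a unique dual. The two algorithms of [1] follow the operators

$$\mathcal F_\Omega=\sum_{\alpha\in\Omega}\langle\cdot,w_\alpha\rangle w_\alpha\qquad\text{and}\qquad\mathcal R_\Omega=\sum_{\alpha\in\Omega}\langle\cdot,w_\alpha\rangle v_\alpha .$$

Both can be evaluated at $X$ from the observed coefficients.

### 2.2 The Distance Basis

In EDG, $X$ is the Gram matrix of $n$ centered points in $\mathbb R^r$, and $\mathbb S$ consists of the real symmetric matrices with zero row sums. For a pair $\alpha=\{i,j\}$, put $w_\alpha=(e_i-e_j)(e_i-e_j)^\top$. Then $\langle X,w_\alpha\rangle$ is a squared distance.

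Let $D$ be the hollow symmetric matrix with entries $\langle Z,w_\alpha\rangle$, and let $J=I-\mathbf 1\mathbf 1^\top/n$. The classical identity $Z=-\frac12JDJ$ gives

$$\sum_\alpha\langle Z,w_\alpha\rangle^2\ge2\|Z\|_F^2\qquad(Z\in\mathbb S). \tag{2}$$

### 2.3 A Convex Form of Hard Thresholding

For Hermitian $Y$ and $0\preceq Q\preceq I$, define

$$\phi(Y,Q)=\operatorname{Tr}(YQ^\dagger Y)-\|Y\|_F^2$$

if $\operatorname{range}Y\subseteq\operatorname{range}Q$, and $\phi(Y,Q)=\infty$ otherwise. In the first case $YQ^\dagger Y\succeq Y^2$, so $\phi\ge0$. Also $\phi(X,P)=0$.

By the Schur complement, $\phi(Y,Q)+\|Y\|_F^2$ is the least value of $\operatorname{Tr}H$ subject to $\left(\begin{smallmatrix}Q&Y\\Y&H\end{smallmatrix}\right)\succeq0$. It is jointly convex and lower semicontinuous. Expanding $\|Q^{\dagger/2}Y-Q^{1/2}W\|_F^2\ge0$ gives, for every Hermitian $W$,

$$\phi(Y,Q)+\|Y\|_F^2\ge2\langle Y,W\rangle-\langle Q,W^2\rangle. \tag{3}$$

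It follows that, subject to $\operatorname{Tr}Q\le r$, the function $\phi(Y,Q)+\|Y-W\|_F^2$ is minimized by a best rank-$r$ approximation of $W$. This is the retraction used in [1]. Writing it this way lets us impose further convex conditions on the column space, through $Q$.

## 3 Related Work

### 3.1 Matrix Completion in a General Basis

Gross [2] proved that nuclear norm minimization succeeds with $O(\nu nr\log^2n)$ coefficients in an orthonormal basis. He assumes either that all basis elements have small operator norm, or that

$$\|\mathcal P_{\mathbb T}w_\alpha\|_F^2\lesssim\nu r/n\qquad\text{and}\qquad\langle w_\alpha,\operatorname{sgn}X\rangle^2\le\nu r/n^2 .$$

Chen [3] removed the second, *joint*, condition for the standard basis. For that basis the optimal rate $O(\nu nr\log n)$ is now known [4, 5], and there are near-optimal and optimal non-convex methods [6, 7]. In this special case the optimal rate is one logarithm better than ours.

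The closest result for general non-orthogonal bases is that of Tasissa and Lai [8]. It requires joint incoherence and a correlation condition. Its bound carries the factor $\lambda_{\max}(H^{-1})^3$, where $H$ is the Gram matrix of the normalized basis. For sparse vectors, dual frames appear in Kueng and Gross [9] and in Lee, Bresler and Junge [10], again with a dependence on conditioning. Király and Theran [11] showed that tangent-space coherence controls identifiability up to finitely many solutions, without giving an efficient algorithm.

### 3.2 Euclidean Distance Geometry and Other Models

For independent uniform distances, a convex program attains $O(\nu nr\log^2n)$ under suitable coherence conditions [12]. Non-convex methods are analyzed in [1, 13, 14].

General frameworks for low-rank recovery include the small-ball method [15] and the landscape analysis of McRae [16]. They require a small-ball or lower isometry estimate over a whole cone of matrices, which entry and distance sampling do not provide.

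For rank-one measurements from a projective $t$-design, Gross, Krahmer and Kueng [17] obtained $O(n^{1+2/t}\log^2n)$ at rank one. For $t=4$ the rate is $O(nr\log n)$ [18], and for stabilizer states $O(nr^3\log n)$ was proved in [19]. Gilles [20] has studied nuclear norm minimization for 3-designs. These results sample individual vectors independently.

### 3.3 Sources of the Techniques

The function $\phi$ is the matrix perspective relaxation of Bertsimas, Cory-Wright and Pauphilet [21]. Controlling a variance by linear constraints on a positive semidefinite variable is in the spirit of Hazan, Kale and Shalev-Shwartz [22]. Penalizing the sample variance is due to Maurer and Pontil [23].

The exponential inequality behind Lemma A.2 is of a known type [24, 25]. The reuse of samples adapts the random perturbation of Saks and Zhou [26], and Lemma D.2 is a variant of the golfing scheme [2]. The step that joins these tools is Lemma B.1. It controls the normal component of the error with no reference to the spectrum of $X$.

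## 4 The Variance-Penalized Pseudo-Gradient Approach

Let $\mathcal G:\mathbb S\to\mathbb S$ be a random linear operator with finite second moments. We require its mean $\mathcal M=\mathbb E\mathcal G$ to be self-adjoint with $\mathcal M\succeq\mathcal I$. Any model with an invertible mean can be put in this form by composing with the inverse of the mean. We observe $\mathcal G_i$ and

$$B_i=\mathcal G_i(X)+N_i .$$

The pairs $(\mathcal G_i,N_i)$ are independent copies of $(\mathcal G,N)$. The noise $N\in\mathbb S$ is square-integrable and may depend on $\mathcal G$.

Given $\Lambda$, define

$$\mathcal Q_\Lambda=\Big\{Q:\ 0\preceq Q\preceq I,\ \ \operatorname{Tr}Q\le r,\ \ \mathbb E\langle Q,\mathcal G(Z)^2\rangle\le\Lambda\|Z\|_{\mathcal M}^2\ \text{ for all }Z\in\mathbb S\Big\}.$$

The last condition compares two quadratic forms on $\mathbb S$ and is affine in $Q$. It is therefore one linear matrix inequality of size at most $n^2$, whose coefficients are moments of $\mathcal G$ of order at most two. The algorithm uses a closed convex set $\mathcal Q\subseteq\mathcal Q_\Lambda$, by default $\mathcal Q_\Lambda$ itself.

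> **Algorithm 1: Variance-Penalized Pseudo-Gradient Descent**
>
> **Input:** $X_0\in\mathbb S$, $\delta\in(0,1)$, and disjoint batches $\Omega_0,\dots,\Omega_{S-1}$ of $\hat m$ samples each. Set $\theta=1000\log(4n/\delta)/\hat m$.
>
> **For** $l=0,\dots,S-1$:
> 1. Set $A_i=B_i-\mathcal G_i(X_l)$ for $i\in\Omega_l$.
> 2. Set $\hat A=\frac1{\hat m}\sum_iA_i$ and $\hat V=\frac1{\hat m}\sum_iA_i^2$.
> 3. Let $(X_{l+1},Q_{l+1})$ minimize, over $Y\in\mathbb S$ and $Q\in\mathcal Q$,
> $$\phi(Y,Q)+\|Y-X_l\|_{\mathcal M}^2-2\langle\hat A,Y-X_l\rangle+\theta\langle Q,\hat V\rangle .$$
>
> **Output:** $X_S$.

Since $\mathcal M\succeq\mathcal I$, Step 3 is convex. It is a semidefinite program of size polynomial in $n$ when $\mathcal Q=\mathcal Q_\Lambda$. A minimizer exists by coercivity, and we take the one of least norm. As is customary for nuclear norm minimization, we regard semidefinite programs as solved exactly.

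When $\mathcal M=\mathcal I$, Step 3 is hard thresholding of $X_l+\hat A$ with two changes. The set $\mathcal Q$ excludes subspaces on which the population variance is large. The penalty discourages subspaces on which the sample variance happens to be large.

## 5 Theoretical Analysis

The analysis rests on one assumption.

**Assumption 5.1 (Tangent-space variance).** For all $Z\in\mathbb S$,

$$\mathbb E\|P\mathcal G(Z)\|_F^2\le\Lambda\|Z\|_{\mathcal M}^2 .$$

Equivalently, $P\in\mathcal Q_\Lambda$. If a smaller set $\mathcal Q$ is used, we require $P\in\mathcal Q$.

The assumption forces $\Lambda\ge1$, because $\|X\|_{\mathcal M}^2=\mathbb E\langle X,\mathcal G(X)\rangle\le\sqrt\Lambda\,\|X\|_F\|X\|_{\mathcal M}$.

**Remark 1.** Suppose that $\mathcal G=\mathcal A^*\mathcal A$ has mean $\mathcal I$ and that $\|\mathcal P_{\mathbb T}\mathcal A^*\|^2\le\Lambda$ almost surely. This is the usual hypothesis for proving a restricted isometry on the tangent space from $O(\Lambda\log n)$ samples. It implies Assumption 5.1, since $\|P\mathcal A^*\mathcal AZ\|_F^2\le\Lambda\|\mathcal AZ\|^2$. So this hypothesis alone yields global recovery.

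We measure the noise by

$$\beta=\|\mathbb EN\|_{\mathcal M^{-1}},\qquad\tau^2=\sup_{Q\in\mathcal Q}\mathbb E\langle Q,N^2\rangle .$$

**Theorem 5.2 (Global Convergence of Algorithm 1).** *Suppose that Assumption 5.1 holds and $\hat m\ge10^5\Lambda\log(4n/\delta)$. For every fixed $X_0\in\mathbb S$ there is an event $\mathcal E$ of probability at least $1-S\delta$ such that*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|X_S-X\|_{\mathcal M}^2\big]\le4^{-S}\|X_0-X\|_{\mathcal M}^2+24\,\theta\tau^2+16\beta^2 .$$

*Proof sketch.* We compare the minimizer $(Y,Q)$ with $(X,P)$. This reduces the problem to bounding $\langle\Xi,Y-X\rangle$, where $\Xi$ is the sampling error in $\hat A$. The tangent part is controlled by Assumption 5.1.

The normal part has the form $\sum_k\lambda_kf_kf_k^*$ with $\sum_kf_kf_k^*\preceq2(P+Q)$ (Lemma B.1). Each $f_k^*\Xi f_k$ is bounded by the variance in the direction $f_k$ (Lemma A.2). Hence only the variance seen by $P$ and $Q$ matters, and the algorithm controls both. The norm $\|\Xi\|$, which may be enormous, never appears. See Appendix C for the full proof. ∎

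**Remark 2.** Suppose that the measured matrix is $X+W$ for an arbitrary fixed $W\in\mathbb S$. Then $N=\mathcal G(W)$, so $\beta=\|W\|_{\mathcal M}$ and $\tau^2\le\Lambda\|W\|_{\mathcal M}^2$. The noise terms total at most $17\|W\|_{\mathcal M}^2$, with no dependence on $n$ or $r$.

### 5.1 Exact Recovery

From now on $N=0$. Algorithm 1 spends a new batch on each bit of accuracy. To avoid this, we restart it on the same batches from a randomly perturbed point. The perturbation hides the dependence of that point on the samples.

Put $\chi^2=\sup_{\|Z\|_F=1}\mathbb E\|\mathcal G(Z)\|_F^2$. The procedure takes two crude upper bounds, $R\ge\|X\|_{\mathcal M}$ and $\Gamma\ge\max\{3,\chi R/\sigma_r\}$.

> **Algorithm 2: Restarting with Recycled Samples**
>
> **Input:** $R$, $\Gamma$ and $\eta\in(0,1)$. Set
> $$K=\Big\lceil\log_2\frac{32n\Gamma}{\eta}\Big\rceil,\qquad\gamma=\frac{\eta}{6K},\qquad S=\Big\lceil\log_4\frac{4n^2}{\gamma^3}\Big\rceil,\qquad\delta=\frac\gamma S .$$
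> Draw $S$ batches of size $\hat m=\lceil10^5\Lambda\log(4n/\delta)\rceil$, once. Let $\Phi(X_0)$ be the output of Algorithm 1 on these batches. Set $Z_0=0$.
>
> **For** $k=0,\dots,K-1$: draw an independent standard Gaussian vector $\Psi_k$ in the Euclidean space $(\mathbb S,\|\cdot\|_{\mathcal M})$, and set
> $$Z_{k+1}=\Phi\big(Z_k+2^{-k}\gamma^{-1}R\,\Psi_k\big).$$
>
> **Output:** a matrix $Y$ minimizing $\phi(Y,Q)+\|Y-Z_K\|_F^2$ over $Q\in\mathcal Q$ and those $Y\in\mathbb S$ with $\mathcal G_i(Y)=B_i$ for all $i$.

**Theorem 5.3 (Recovery Guarantee).** *Under Assumption 5.1, Algorithm 2 returns exactly $X$ with probability at least $1-\eta$. It solves $KS+1$ convex programs and uses*

$$m=O(\Lambda\,\ell_*^2)\ \text{ samples},\qquad\ell_*=\log\frac{n\log\Gamma}{\eta},$$

*with an absolute implied constant. In particular, $m=O(\Lambda\log^2n)$ whenever $\log\Gamma$ and $1/\eta$ are polynomial in $n$.*

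*Proof.* See Appendix D. ∎

**Remark 3.** In general at most one logarithm can be removed, by the coupon-collector obstruction of Candès and Tao [27]. Sample entries of $xx^\top$ uniformly, with $x\in\{\pm1\}^n$. Then $\Lambda\le n$ for every $x$. For a small constant $c$, a sample of $cn\log n$ entries misses some row and its column with high probability. The corresponding sign then cannot be determined.

## 6 Applications

### 6.1 Arbitrary Bases

**Corollary 6.1.** *Let $\{w_\alpha\}$ and $\{v_\alpha\}$ be dual families in $\mathbb S$. Suppose that positive numbers $a_\alpha\ge\|Pw_\alpha\|_F$ and $b_\alpha\ge\|Pv_\alpha\|_F$ are known. Draw indices independently with probabilities $\pi_\alpha>0$. Then, with probability at least $1-\eta$, the matrix $X$ is recovered exactly from*

$$O\Big(\ell_*^2\,\max_\alpha\frac{a_\alpha b_\alpha}{\pi_\alpha}\Big)$$

*coefficients $\langle X,w_\alpha\rangle$. For a uniformly sampled basis with $a_\alpha b_\alpha\le\nu r/n$, this is $O(\nu nr\,\ell_*^2)$.*

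*Proof.* We add the two search directions of [1]. For the sampled index $\alpha$, take

$$\mathcal G=\frac1{\pi_\alpha}\langle\cdot,w_\alpha\rangle\Big(v_\alpha+\frac{b_\alpha}{a_\alpha}w_\alpha\Big),\qquad\text{so that}\qquad\mathcal M=\mathcal I+\sum_\alpha\frac{b_\alpha}{a_\alpha}\langle\cdot,w_\alpha\rangle w_\alpha .$$

Then

$$\mathbb E\|P\mathcal G(Z)\|_F^2\le\sum_\alpha\frac{4b_\alpha^2}{\pi_\alpha}\langle Z,w_\alpha\rangle^2\le4\max_\alpha\frac{a_\alpha b_\alpha}{\pi_\alpha}\,\|Z\|_{\mathcal M}^2 .$$

Apply Theorem 5.3. A basis has $L\le n^2$ elements, which gives the last claim. ∎

Thus the incoherence assumption of [1] suffices in every basis. There is no joint incoherence or correlation condition, and the conditioning of the basis enters only through $\log\log\Gamma$. The standard convex program cannot match this, even in an orthonormal basis.

**Proposition 6.2.** *For even $n\ge4$ there are an orthonormal basis of $\mathbb R^{n\times n}$ and a rank-one matrix $X$ for which Corollary 6.1 requires $O(n\,\ell_*^2)$ uniform coefficients. With any $m\le n^2/4$ uniform coefficients, nuclear norm minimization fails to return $X$ with probability at least $1-e^{-n/24}$.*

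*Proof.* Let $X=e_{11}$ and $h=n/2$. Split the matrix units $e_{ij}$ into $2n$ groups of size $h$, each containing at most one unit from the first row or column. Take $\{e_{11},e_{22},e_{23},\dots,e_{2h}\}$ as the first group.

Rotate each group that contains such a unit so that all of its new elements have inner product $h^{-1/2}$ with that unit. Each resulting basis element has squared norm at most $2/n$ on the first row and column. After dilation we may therefore take $a_\alpha b_\alpha\le2/n$.

Suppose that $k<h/2$ distinct elements of the first group are sampled. Let $Y$ have coefficient $h^{-1/2}$ on these, coefficient $-h^{-1/2}k/(h-k)$ on the rest of that group, and zero elsewhere. Then $Y$ agrees with $X$ on the sample and $\langle Y,e_{11}\rangle=0$. So $Y$ is supported on the second row, and

$$\|Y\|_*=\|Y\|_F=\sqrt{k/(h-k)}<1=\|X\|_* .$$

The number of draws in the first group is binomial with mean at most $h/4$. By the Chernoff bound, $k\ge h/2$ has probability at most $e^{-h/12}$. ∎

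### 6.2 Distance Geometry with Dependent Sampling

**Corollary 6.3.** *In the setting of Section 2.2, suppose that $\|Pw_\alpha\|_F^2\le\nu r/n$ for all pairs $\alpha$. Let each sample reveal the distances along a random graph $E$ with any known distribution. Assume only that $E$ has maximum degree at most $\Delta$, and that each pair belongs to $E$ with probability $p_\alpha\ge p>0$. Then, with probability at least $1-\eta$, the configuration is recovered up to isometry from*

$$O\Big(\frac{\Delta\,\nu r}{np}\,\ell_*^2\Big)\ \text{ samples.}$$

*Proof.* Take $\mathcal G=\frac1{2p}\mathcal F_E$. Then $\|Z\|_{\mathcal M}^2=\frac1{2p}\sum_\alpha p_\alpha\langle Z,w_\alpha\rangle^2$, and $\mathcal M\succeq\mathcal I$ by (2).

As observed in [1], the matrices $Pw_\alpha$ and $Pw_{\alpha'}$ are orthogonal when $\alpha$ and $\alpha'$ are disjoint, since $w_\alpha w_{\alpha'}=0$. Each edge of $E$ meets fewer than $2\Delta$ edges, counting itself. Gershgorin's theorem gives

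$$\|P\mathcal G(Z)\|_F^2\le\frac{2\Delta\nu r}{4p^2n}\sum_{\alpha\in E}\langle Z,w_\alpha\rangle^2 .$$

Taking expectations yields Assumption 5.1 with $\Lambda=\Delta\nu r/(np)$. ∎

When $E$ is a single uniform edge, we obtain $O(\nu nr\,\ell_*^2)$ distances in the model of [1]. For a strongly dependent example, let $n$ be even and fix any partition of the pairs into $n-1$ perfect matchings. Then $O(\nu r\,\ell_*^2)$ randomly chosen matchings suffice.

### 6.3 Measurements in Orthonormal Bases

A random unit vector $b\in\mathbb C^n$ is a *3-design* if $\mathbb E(bb^*)^{\otimes3}$ is the same as for a uniform unit vector. The next result assumes nothing about the column space of $X$.

**Corollary 6.4.** *Let each sample be an orthonormal tuple $(b_1,\dots,b_k)$ in which every $b_j$ is a 3-design, together with the values $b_j^*Xb_j$. Any fixed Hermitian $X$ of rank $r$ is recovered exactly from $O\big(\frac{nr}{k}\ell_*^2\big)$ samples, with probability at least $1-\eta$.*

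*Proof.* Take $\mathcal G(Z)=\frac{n(n+1)}k\sum_j(b_j^*Zb_j)\,b_jb_j^*$. For $t\le3$, the operator $\mathbb E(bb^*)^{\otimes t}$ is the sum of the permutation operators divided by $n(n+1)\cdots(n+t-1)$. The case $t=2$ gives $\mathcal MZ=Z+(\operatorname{Tr}Z)I$.

The cross terms in $\mathcal G(Z)^2$ vanish by orthogonality, so the case $t=3$ gives

$$\mathbb E\langle P,\mathcal G(Z)^2\rangle=\frac{n(n+1)}{k(n+2)}\Big[r\|Z\|_{\mathcal M}^2+2\operatorname{Tr}Z\operatorname{Tr}(PZ)+2\operatorname{Tr}(PZ^2)\Big].$$

The bracket is at most $(r+\sqrt r+2)\|Z\|_{\mathcal M}^2$. Hence Assumption 5.1 holds with $\Lambda=4nr/k$. ∎

When $n$ is a power of two, the columns of a uniformly random Clifford unitary are 3-designs [28]. Taking $k=n$, the outcome distributions of $O(r\,\ell_*^2)$ random Clifford measurements suffice to reconstruct a rank-$r$ state.

## 7 Conclusion and Future Work

A variance bound on the tangent space suffices for global, stable and exact low-rank recovery, whatever the form of the measurements. This answers the question of [1] about general non-orthogonal bases. It also covers a wide class of non-uniform and dependent sampling models.

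The results have limits. They hold for a fixed $X$, not for all matrices at once. The algorithm needs $r$, $\Lambda$ and the first two moments of $\mathcal G$. Its steps are semidefinite programs, which cost much more than Riemannian gradient steps, and we report no experiments. The mean operator must be invertible, which excludes pure nearest-neighbor sampling. We do not know whether $O(\Lambda\log n)$ samples suffice in this generality.

## Appendix A. A Directional Non-Commutative Inequality

We use the following consequence of Lieb's concavity theorem. It is obtained by iterating [29, Corollary 3.3].

**Theorem A.1.** *Let $H$ be a fixed Hermitian matrix. Let $T_1,\dots,T_m$ be independent random Hermitian matrices with each $\mathbb Ee^{T_i}$ finite. Then*

$$\mathbb E\operatorname{Tr}\exp\Big(H+\sum_iT_i\Big)\le\operatorname{Tr}\exp\Big(H+\sum_i\log\mathbb Ee^{T_i}\Big).$$

**Lemma A.2.** *Let $A,A_1,\dots,A_m$ be i.i.d. square-integrable $n\times n$ Hermitian matrices. Put*

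$$W=\sum_i(A_i-\mathbb EA),\qquad V=\sum_i(A_i^2+\mathbb EA^2),\qquad\ell=\log(4n/\delta),$$

*where $0<\delta<1$. With probability at least $1-\delta$,*

$$|f^*Wf|\le9\sqrt\ell\,\|f\|\,\|V^{1/2}f\|\qquad\text{for all }f\in\mathbb C^n .$$

*Proof.* Let $\rho=4n/\delta$ and $V_0=m\,\mathbb EA^2$. Denote the nonzero eigenvalues of $V_0^{1/2}$ by $\mu_j$.

*Step 1: a crude bound.* Almost surely, $W$ and $V$ vanish on $\ker V_0$. Since $\mathbb EW^2\preceq V_0$ and $\mathbb EV=2V_0$,

$$\mathbb E\big[\|WV_0^{\dagger/2}\|_F^2+\|V^{1/2}V_0^{\dagger/2}\|_F^2\big]\le3n .$$

By Markov's inequality, except with probability $3n/\rho^2\le\delta/4$,

$$\max\{\|Wh\|,\|V^{1/2}h\|\}\le\rho\,\|V_0^{1/2}h\|\qquad\text{for all }h. \tag{4}$$

*Step 2: a bound at one scale.* For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. For $x\ge0$ this follows from $\log(1+x)\ge x-x^2/2$. For $x<0$ it follows from $e^x\le1+x+x^2/2$.

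Fix $t>0$ and a sign, and put $T_i=\pm A_i/t-A_i^2/(2t^2)$. Operator monotonicity of the logarithm and the bound $\log(1+x)\le x$ give

$$\log\mathbb Ee^{T_i}\preceq\pm\frac{\mathbb EA}t+\frac{\mathbb EA^2}{2t^2}.$$

Apply Theorem A.1 with $H$ equal to $-m$ times the right side. By monotonicity of the trace exponential,

$$\mathbb E\operatorname{Tr}\exp\big(\pm W/t-V/(2t^2)\big)\le n .$$

Therefore, except with probability $n\rho^{-4}$,

$$\pm W\preceq4\ell t\,I+\frac V{2t}. \tag{5}$$

We require (5) for both signs and for all $t=2^k\mu_j/\sqrt\ell$ with $k$ an integer and $|k|\le2\log_2\rho+1$. There are at most $4n\rho$ such values of $t$. The total failure probability is at most $8n^2/\rho^3\le\delta/8$.

*Step 3: all directions.* Let $\|f\|=1$, and put $s=\|V_0^{1/2}f\|$ and $u=\|V^{1/2}f\|$. Then $s\le u\le\rho s$. If $s=0$, then $Wf=0$ by (4), so assume $s>0$.

Suppose first that some $\mu_j$ lies in $[s/\rho,\rho s]$. Then $u\in[\mu_j/\rho,\rho^2\mu_j]$, so one of the chosen values of $t$ satisfies $u\le\sqrt\ell\,t\le2u$. By (5),

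$$|f^*Wf|\le8\sqrt\ell\,u+\tfrac12\sqrt\ell\,u .$$

Otherwise write $f=f_++f_-$, using the spectral subspaces of $V_0^{1/2}$ with eigenvalues above $\rho s$ and below $s/\rho$. Then $\|f_+\|\le1/\rho$ and $\|V_0^{1/2}f_-\|\le s/\rho$. We have $f^*Wf=f_+^*Wf+(Wf_-)^*f$, so (4) gives $|f^*Wf|\le2s\le2u$. Since $\ell>1$, this completes the proof. ∎

## Appendix B. Properties of the Perspective Function

Let $0\preceq Q\preceq I$ and $\phi(Y,Q)<\infty$. Write

$$D(Y,Q)=\phi(Y,Q)+\|Y-X\|_F^2 .$$

**Lemma B.1 (Normal component).** *There are real numbers $\lambda_k$ and vectors $f_k$ such that*

$$P^\perp YP^\perp=\sum_k\lambda_kf_kf_k^*,\qquad\sum_kf_kf_k^*\preceq2(P+Q),\qquad\sum_k\lambda_k^2\|f_k\|^2\le D(Y,Q).$$

*Proof.* Let $H=Q^{\dagger/2}YQ^{\dagger/2}$, so that $Y=Q^{1/2}HQ^{1/2}$. Diagonalize $H=\sum_k\lambda_ku_ku_k^*$ in an orthonormal basis, and set $f_k=P^\perp Q^{1/2}u_k$. The first identity follows.

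Next, $\sum_kf_kf_k^*=P^\perp QP^\perp$. For any vector $h$,

$$\|Q^{1/2}P^\perp h\|^2\le2\|Q^{1/2}h\|^2+2\|Ph\|^2 ,$$

which is the second claim.

Finally, $Q^{1/2}H^2Q^{1/2}=YQ^\dagger Y$, so

$$\sum_k\lambda_k^2\|f_k\|^2=\operatorname{Tr}\big(P^\perp(YQ^\dagger Y-Y^2)P^\perp\big)+\|YP^\perp\|_F^2 .$$

The first term is at most $\phi(Y,Q)$, because $YQ^\dagger Y-Y^2\succeq0$. The second is at most $\|Y-X\|_F^2$, because $XP^\perp=0$. ∎

**Lemma B.2 (Sharpness).** *If also $\operatorname{Tr}Q\le r$, then $D(Y,Q)\ge2\sigma_r\|P^\perp YP^\perp\|_*$.*

*Proof.* Apply (3) with $W=X+\sigma_r\operatorname{sgn}(P^\perp YP^\perp)$. The $r$ largest eigenvalues of $W^2$ sum to $\|X\|_F^2$, so $\langle Q,W^2\rangle\le\|X\|_F^2$. Hence

$$\phi(Y,Q)+\|Y\|_F^2\ge2\langle Y,X\rangle+2\sigma_r\|P^\perp YP^\perp\|_*-\|X\|_F^2 .$$

Rearranging gives the claim. ∎

## Appendix C. Proof of Global Convergence (Theorem 5.2)

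Fix $l$ and condition on the earlier batches. The matrices $A_i$ are then i.i.d. copies of $A=\mathcal G(X-X_l)+N$. Put

$$\Xi=\hat A-\mathbb EA,\qquad\bar V=\mathbb EA^2,\qquad v=2\Lambda\|X_l-X\|_{\mathcal M}^2+2\tau^2 .$$

For every $Q\in\mathcal Q$, and in particular for $Q=P$,

$$\langle Q,\bar V\rangle=\mathbb E\|AQ^{1/2}\|_F^2\le v. \tag{6}$$

Let $\xi^2=81\log(4n/\delta)/\hat m$, so that $12\xi^2\le\theta$. By Lemma A.2, with conditional probability at least $1-\delta$,

$$|f^*\Xi f|\le\xi\,\|f\|\,\big(f^*(\hat V+\bar V)f\big)^{1/2}\qquad\text{for all }f. \tag{7}$$

Assume (7). Write $(Y,Q)=(X_{l+1},Q_{l+1})$ and $Z=Y-X$, and define $d\ge0$ by

$$d^2=\phi(Y,Q)+\|Z\|_{\mathcal M}^2\ge D(Y,Q).$$

The objective in Step 3 is no larger at $(Y,Q)$ than at $(X,P)$. Since $\hat A=\mathcal M(X-X_l)+\Xi+\mathbb EN$, this comparison reads

$$d^2+\theta\langle Q,\hat V\rangle\le2\langle\Xi,Z\rangle+2\langle\mathbb EN,Z\rangle+\theta\langle P,\hat V\rangle. \tag{8}$$

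We have $\langle\mathbb EN,Z\rangle\le\beta d$. To bound the other inner product, decompose

$$Z=PZ+P^\perp ZP+P^\perp YP^\perp .$$

The first two terms contribute at most $2\|P\Xi\|_F\,d$ to $\langle\Xi,Z\rangle$. For the third, Lemma B.1, (7) and the Cauchy–Schwarz inequality give

$$|\langle\Xi,P^\perp YP^\perp\rangle|\le\xi\sum_k|\lambda_k|\,\|f_k\|\big(f_k^*(\hat V+\bar V)f_k\big)^{1/2}\le\xi d\sqrt{2\langle P+Q,\hat V+\bar V\rangle}.$$

Insert these bounds in (8), and use $2d(x_1+x_2+x_3)\le d^2/2+6(x_1^2+x_2^2+x_3^2)$. We obtain

$$\frac{d^2}2+\theta\langle Q,\hat V\rangle\le24\|P\Xi\|_F^2+\theta\langle P+Q,\hat V+\bar V\rangle+6\beta^2+\theta\langle P,\hat V\rangle .$$

The term $\theta\langle Q,\hat V\rangle$ cancels, which is the purpose of the penalty. By (6),

$$\|X_{l+1}-X\|_{\mathcal M}^2\le d^2\le48\|P\Xi\|_F^2+4\theta\langle P,\hat V\rangle+4\theta v+12\beta^2 .$$

The right side is nonnegative and no longer involves $Y$ or $Q$. By (6) again, $\mathbb E\|P\Xi\|_F^2\le v/\hat m$ and $\mathbb E\langle P,\hat V\rangle\le v$. Also $48/\hat m\le\theta$ and $\theta\Lambda\le1/100$. The conditional expectation of the right side is therefore at most

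$$9\theta v+12\beta^2\le\tfrac14\|X_l-X\|_{\mathcal M}^2+18\theta\tau^2+12\beta^2 .$$

Let $\mathcal E_l$ be the event that (7) holds in steps $0,\dots,l-1$, and put $x_l=\mathbb E[\mathbf 1_{\mathcal E_l}\|X_l-X\|_{\mathcal M}^2]$. We have shown that

$$x_{l+1}\le\tfrac14x_l+18\theta\tau^2+12\beta^2,\qquad\mathbb P(\mathcal E_S)\ge1-S\delta .$$

Solving the recursion proves the theorem with $\mathcal E=\mathcal E_S$. ∎

## Appendix D. Exact Recovery Results

Throughout this appendix, $N=0$ and the parameters are those of Algorithm 2.

**Lemma D.1 (Recycling).** *With probability at least $1-\eta/2$, we have $\|Z_K-X\|_{\mathcal M}\le2^{-K}R$.*

*Proof.* Call $k$ *good* if $\|Z_k-X\|_{\mathcal M}\le2^{-k}R$. Then $0$ is good. Put $s_k=2^{-k}R/\gamma$.

Condition on all the samples and on $\Psi_0,\dots,\Psi_{k-1}$. This fixes both $\Phi$ and $Z_k$. If $k$ is good, the Gaussian vectors $Z_k+s_k\Psi_k$ and $X+s_k\Psi_k$ have total variation distance at most $\|Z_k-X\|_{\mathcal M}/s_k\le\gamma$. Removing the conditioning gives

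$$\mathbb P(k\text{ good},\ k+1\text{ not good})\le\gamma+\mathbb P\big(\|\Phi(X+s_k\Psi_k)-X\|_{\mathcal M}>2^{-k-1}R\big).$$

The point $X+s_k\Psi_k$ is independent of the samples, so Theorem 5.2 applies conditionally on $\Psi_k$. We have $\mathbb E\|\Psi_k\|_{\mathcal M}^2=\dim\mathbb S\le n^2$. By Markov's inequality, the last probability is at most

$$S\delta+\frac{4^{-S}n^2s_k^2}{4^{-k-1}R^2}=\gamma+\frac{4^{1-S}n^2}{\gamma^2}\le2\gamma .$$

Summing over $k<K$ bounds the failure probability by $3\gamma K=\eta/2$. ∎

**Lemma D.2 (Injectivity).** *With probability at least $1-\eta/2$, every $Z\in\mathbb S$ with $\mathcal G_i(Z)=0$ for all samples $i$ satisfies*

$$\|Z\|_F\le\frac{16n\chi}\eta\,\|P^\perp ZP^\perp\|_F .$$

*Proof.* Let $\mathcal K$ be the positive definite operator on $\mathbb S$ defined by

$$\|Z\|_{\mathcal K}^2=\|Z\|_{\mathcal M}^2+\chi^2\|P^\perp ZP^\perp\|_F^2 .$$

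For $\Xi,Z\in\mathbb S$ we have

$$\langle\Xi,Z\rangle\le\|\mathcal P_{\mathbb T}\Xi\|_F\|Z\|_F+\|\Xi\|_F\|P^\perp ZP^\perp\|_F .$$

Since $\|\mathcal P_{\mathbb T}\Xi\|_F^2\le2\|P\Xi\|_F^2$, duality gives

$$\|\mathcal K^{-1}\Xi\|_{\mathcal K}^2\le2\|P\Xi\|_F^2+\chi^{-2}\|\Xi\|_F^2 .$$

Let $\hat{\mathcal G}_l$ be the average of the operators in batch $l$, and put $\mathcal L_l=\mathcal K^{-1}(\mathcal M-\hat{\mathcal G}_l)$. For fixed $Z$,

$$\mathbb E\|\mathcal L_lZ\|_{\mathcal K}^2\le\frac{2\Lambda+1}{\hat m}\|Z\|_{\mathcal M}^2\le\frac14\|Z\|_{\mathcal K}^2 .$$

Below, operator norms are taken with respect to $\|\cdot\|_{\mathcal K}$. The $\mathcal L_l$ are independent. Summing over an orthonormal basis shows that a product of $j$ distinct ones has expected squared norm at most $n^24^{-j}$. By Markov's inequality, the bounds

$$\|\mathcal L_{S-1}\cdots\mathcal L_0\|\le\frac12,\qquad\sum_{l=0}^{S-1}\|\mathcal L_{S-1}\cdots\mathcal L_{l+1}\|\le\frac{8n}\eta$$

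fail with probabilities at most $4^{1-S}n^2\le\eta/4$ and $\eta/4$, respectively. Assume that both hold.

If every $\mathcal G_i$ annihilates $Z$, then $(\mathcal I-\mathcal L_l)Z=\mathcal K^{-1}(\mathcal K-\mathcal M)Z$. By duality, this has $\mathcal K$-norm at most $\chi\|P^\perp ZP^\perp\|_F$. The telescoping identity

$$Z=\mathcal L_{S-1}\cdots\mathcal L_0Z+\sum_{l=0}^{S-1}\mathcal L_{S-1}\cdots\mathcal L_{l+1}(\mathcal I-\mathcal L_l)Z$$

now gives

$$\|Z\|_{\mathcal K}\le\tfrac12\|Z\|_{\mathcal K}+\frac{8n\chi}{\eta}\|P^\perp ZP^\perp\|_F .$$

The claim follows since $\|Z\|_F\le\|Z\|_{\mathcal K}$. ∎

### D.1 Proof of Theorem 5.3

With probability at least $1-\eta$, the conclusions of both lemmas hold. Let $(Y,Q)$ solve the last program of Algorithm 2, and put $Z=Y-X$. The pair $(X,P)$ is feasible, and comparing objective values gives

$$D(Y,Q)\le2\langle Z,Z_K-X\rangle\le2\cdot2^{-K}R\,\|Z\|_F\le\frac{\eta\sigma_r}{16n\chi}\|Z\|_F .$$

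Every $\mathcal G_i$ annihilates $Z$, and $P^\perp ZP^\perp=P^\perp YP^\perp$. So Lemmas B.2 and D.2 give

$$D(Y,Q)\ge2\sigma_r\|P^\perp ZP^\perp\|_F\ge\frac{\eta\sigma_r}{8n\chi}\|Z\|_F .$$

Hence $Z=0$.

Finally, $K=O(\log(n\Gamma/\eta))$, so both $S$ and $\log(4n/\delta)$ are $O(\ell_*)$. The number of samples is $S\hat m=O(\Lambda\,\ell_*^2)$. ∎
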